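# Mirror Flow or PSPACE-Hard: A Dichotomy for Implicit Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nguyen, Hegde and Wong showed that diagonally grouped linear neural networks favor group-sparse solutions, and that their gradient flow is not a mirror flow for some time-dependent loss. This leaves room for another tractable description of their implicit bias. We show that there is none unless PSPACE collapses, and that the obstruction is general. For *every* smooth reparameterization, either gradient flow is a mirror flow, or attaching one copy to a diagonal linear network makes the limit PSPACE-hard to approximate, on a fixed least squares loss. For grouped networks, a single group of size two suffices, uniformly over all sufficiently small initializations. With groups of size one, the limit is computable in polynomial time. With $L$ groups, hardness persists at block coherence $L^{-1+\eta}$ for every $\eta>0$, and the exponent $-1$ is optimal.

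## 1 Introduction

**Motivation.** An implicit regularization theorem replaces a training trajectory by an optimization problem that identifies its endpoint. For diagonal linear networks, gradient flow is a mirror flow, and this problem is convex (Woodworth et al., 2020; Azulay et al., 2021).

Li et al. (2023) introduced the diagonally grouped linear neural network (DGLNN), $w_l=u_l^2v_l$, in which the weights of a group share a gate $u_l$. They analyzed its gradient flow for orthogonal designs, and a weight-normalized variant for incoherent designs. They also proved that sharing the gate destroys the mirror flow structure. We determine how far this negative result can be strengthened.

| | Model | Loss | Conclusion |
|---|---|---|---|
| Vardi & Shamir (2021) | ReLU neuron | Fixed | No data-independent regularizer |
| Li et al. (2022) | Maps violating a Lie condition | Time-dependent | Not a mirror flow |
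| Li et al. (2023) | DGLNN | Time-dependent | Not a mirror flow |
| Chatziafratis et al. (2019) | Online gradient descent | Designed example stream | Iterates are PSPACE-hard |
| This paper | Any path-dependent block plus a diagonal network | Fixed least squares | Limit is PSPACE-hard |

*Table 1: Negative results on describing gradient-based training.*

**Background.** Li et al. (2022) showed that commuting parameterizations yield mirror flows, and gave a necessary condition in terms of Lie brackets. Poon & Peyré (2023) observed that the mirror flow argument breaks down for group Hadamard products. Tao (2026) studies when parameter dynamics induce closed dynamics on the predictor. Other works exclude norms (Razin & Cohen, 2020; Li et al., 2021) or data-independent regularizers (Vardi & Shamir, 2021) for specific models. None of these results excludes a regularizer that depends on the data. Indeed, the distance to the limit is always such a regularizer, so the meaningful question is whether an *efficient* one exists.

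On the computational side, Chatziafratis et al. (2019) simulate polynomial space by online gradient descent on a designed stream of examples. Abbe & Sandon (2020) simulate learning algorithms by SGD on a designed network. Wind et al. (2023) relate diagonal networks to the non-computability of basis pursuit from inexact inputs. Here the inputs are exact, the loss is fixed, and the predictor is linear. We ask:

> Is there an efficient description of the implicit bias once the mirror flow structure is lost?

**Our contributions.** In the worst case, the answer is no.

1. Every smooth block of parameters either follows a mirror flow, or makes the limit PSPACE-hard to approximate when it is attached to a diagonal network (Theorem 1).
2. For the DGLNN, one group of size two makes it PSPACE-hard to decide whether gradient flow reaches a planted vector or misses it by a constant at all times. The same instance works for every sufficiently small initialization (Theorem 2).
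3. This hardness extends to nearly orthogonal columns (Corollary 1). It excludes efficient regularizers even if they are nonconvex and data-dependent (Corollary 2).

**Our techniques.** The groups of size one do the computing. At small initialization, each acts as a wall for the integrated residual, as in inverse scale space flows (Burger et al., 2013; Pesme & Flammarion, 2023). We arrange these walls so that the integrated residual evaluates a quantified Boolean formula. A mirror flow forgets this computation, because its limit solves a convex program. A path-dependent block retains one bit of it.

Several ingredients have precedents. The geometric scaling is in the spirit of Klee & Minty (1972). A hard path with an easy endpoint is known for simplex rules (Adler et al., 2014; Fearnley & Savani, 2015). Kawamura (2010) evaluates quantifiers by a cascade inside a differential equation. We also use the reflection formula of Skorokhod (1961), folding by ReLU gates (Telgarsky, 2016), and a change of variables in the style of Sussmann (1978).

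**A remark on scope.** These are worst-case results about plain gradient flow. They do not cover the weight-normalized algorithms of Li et al. (2023). Our instances have polynomial bit length but are exponentially ill-conditioned, and the planted vector need not be the sparsest interpolator.

## 2 Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $a^+=\max(a,0)$. Reductions start from a quantified Boolean formula of size polynomial in its number $N$ of variables. Its truth value is $F\in\{0,1\}$. Computing $F$ is PSPACE-complete (Stockmeyer & Meyer, 1973).

We choose three small parameters $\varepsilon,\rho,\alpha$, in this order, and use three kinds of bounds of size $2^{\mathrm{poly}(N)}$:

- $C$ depends on none of the three parameters;
- $H$ may depend on $\varepsilon$;
- $O(\cdot)$ hides a factor that may depend on $\varepsilon$ and $\rho$, but not on $\alpha$.

Their values may change from line to line. Every smallness requirement has the form $\varepsilon\le1/C$, $\rho\le1/H$ or $\alpha\le\alpha_0$ with $1/\alpha_0=O(1)$. All can therefore be met with polynomially many bits.

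**Observation model.** The design $X=[X_1,\dots,X_L]$ has $n$ rows and $L$ groups of columns. The labels are $y$, and the residual is $r=y-Xw$. A group of size one is a *singleton*, and a group of size two is a *pair*. The following condition of Li et al. (2023) is used in Corollary 1.

**Assumption 1.** In operator norm, $\|\frac1nX_l^\top X_l-I\|\le\delta_{in}$ for all $l$, and $\|\frac1nX_l^\top X_{l'}\|\le\delta_{out}$ for $l\ne l'$.

**Reparameterization.** We set $w_l=u_l^2v_l$ and run gradient flow on $\mathcal L=\frac12\|r\|^2$:
$$\dot u_l=2u_l\,v_l^\top X_l^\top r,\qquad \dot v_l=u_l^2\,X_l^\top r .$$
The solution exists for all time, as for any smooth nonnegative loss. We take $u_l(0)=\alpha$ and either of the initializations used by Li et al. (2023):
$$\text{(Z)}\quad v_l(0)=0,\qquad\qquad\text{(B)}\quad v_l(0)=\frac{\alpha}{\sqrt2}\,\frac{X_l^\top y}{\|X_l^\top y\|}.$$

**Gradient dynamics.** Put $(c,\omega)=(1,\pi/2)$ under (Z) and $(c,\omega)=(0,1)$ under (B). The quantity $u_l^2-2\|v_l\|^2=c\alpha^2$ is conserved. Hence
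$$2\|v_l\|^2\le u_l^2,\qquad \|w_l\|^{1/3}\le u_l\le\alpha+2\|w_l\|^{1/3}.\tag{1}$$
From now on, $t$ denotes the original time multiplied by $\sqrt2\alpha/\omega$. Define $\lambda(t)=\int_0^tr$, $\theta_l=X_l^\top\lambda$ and $z_l=\sqrt2v_l/\alpha$. Then
$$\dot z_l=f(z_l)\dot\theta_l,\qquad f(z)=\omega(c+\|z\|^2),\qquad w_l=\tfrac{\alpha^3}{\sqrt2}(c+\|z_l\|^2)z_l.\tag{2}$$

For a singleton with column $x_k$, this equation can be integrated. Under (Z) we get $z_k=\tan(\pi\theta_k/2)$. Under (B), if $x_k^\top y>0$, we get $z_k=1/(1-\theta_k)$. In both cases $\theta_k<1$ at all times and $w_k=\alpha^3\psi(\theta_k)$, where $\psi$ is increasing, tends to infinity at $1$, and satisfies
$$-2\le\psi(\theta)\le2(1-\theta)^{-3}\qquad\text{for }-\tfrac12\le\theta<1.\tag{3}$$
Thus a singleton is a wall at $x_k^\top\lambda=1$. Its weight is negligible unless $\lambda$ is close to the wall.

## 3 Analysis of General Blocks

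### 3.1 Path Independence and Mirror Flow

A *block* is a smooth map $G:\mathbb R^D\to\mathbb R^d$ together with an initial point $\xi_0$. Under gradient flow on a loss $L_t(G(\xi))$, the parameter obeys
$$\dot\xi=\partial G(\xi)^\top\dot\theta,\qquad\xi(0)=\xi_0,\tag{4}$$
where $\theta=-\int_0^t\nabla L_{t'}\,dt'$. Call a Lipschitz path $\theta$ starting at $0$ *admissible* if the solution of (4) exists along all of it.

**Definition 1.** A block is *path-independent* if any two admissible polygonal paths with the same endpoint produce the same final value of $G(\xi)$.

**Theorem 1.** *Fix any block $(G,\xi_0)$.*

*(i) Suppose it is path-independent. Then there is a smooth map $W$ on an open set, locally the gradient of a convex function, such that $G(\xi(t))=W(\theta(t))$ along every admissible path. Gradient flow on every time-dependent loss is therefore the mirror flow, in dual form, $\dot\theta=-\nabla L_t(W(\theta))$.*

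*(ii) Suppose it is not. Then there are distinct $b_0,b_1\in\mathbb R^d$ such that the following problem is PSPACE-hard for every fixed $0<\delta<\|b_0-b_1\|/2$. The input is rational $X,y,\alpha$ for the network*
$$w=\big(G(\xi),\,u_1^2v_1,\dots,u_k^2v_k\big),$$
*whose singletons are initialized by (Z), or by (B). It is promised that gradient flow converges to an interpolator within distance $\delta$ of $(b_0,0)$ or of $(b_1,0)$. The task is to decide which.*

Case (ii) applies whenever $\langle\nabla G_k,[\nabla G_i,\nabla G_j]\rangle\ne0$ at a point reachable by (4). A small square in the $(i,j)$ plane then changes $G_k$ at second order. For $G=u^\kappa v$ and $i\ne j$,
$$\langle\nabla G_j,[\nabla G_i,\nabla G_j]\rangle=\kappa^2u^{3\kappa-2}v_i .$$
So the theorem covers every integer power $\kappa\ge1$, every group size $d\ge2$, and every initialization with $u\neq0$.

### 3.2 Computing with Singletons

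We first describe an idealized machine.

**Definition 2.** A *leaky circuit* has gates $j=0,\dots,m$. Gate $j$ has a speed $\nu_j>0$, an initial height $h_j^0$, and an affine form $\ell_j$ in $h_0,\dots,h_{j-1}$. Its *run* is
$$\bar h_j(t)=\max\Big\{h_j^0-\nu_jt,\ \max_{0\le t'\le t}\big[\ell_j(\bar h(t'))^+-\nu_j(t-t')\big]\Big\}.\tag{5}$$
Its *slacks* are the affine functions $h_j$ (the *floor* of gate $j$) and $h_j-\ell_j(h)$ (the *input* of gate $j$).

Each gate falls at its own speed until it meets $\ell_j^+$. A fast gate computes a ReLU. A slow gate remembers recent peaks.

**Lemma 1.** *Fix polygonal paths $\gamma_0,\gamma_1$ in $\mathbb R^d$ with rational vertices, from $0$ to a common endpoint. From a formula one can compute, in polynomial time, a rational leaky circuit with output gates $o_i^\pm$, $i\le d$, all of the same speed, such that:*

*(a) Every slack $S$ satisfies $S(h^0)\ge1$, $S(h^0-\nu)<S(h^0)$, and $S(\bar h(t))\le S(h^0)$ for all $t$.*

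*(b) $\bar h(t)=0$ for $t\ge2$, and $\ell_j(0)\le-1$ for all $j$.*

*(c) The output $\bar\theta$, defined by $\bar\theta_i=(\bar h_{o_i^+}-h^0_{o_i^+})-(\bar h_{o_i^-}-h^0_{o_i^-})$, traverses $\gamma_F$ once, possibly with pauses.*

We turn the circuit into a regression problem with one row per gate and one singleton per slack. Set
$$\sigma_j=\varepsilon^{j+1},\qquad y_j=\sigma_j\nu_j,\qquad\lambda_j=\sigma_j(h_j^0-h_j).$$
The last equation identifies $\lambda$ with a vector of heights $h$. Define the column $x_S$ and the matrix $Q$ by
$$x_S^\top\lambda=1-\frac{S(h)}{S(h^0)},\qquad(Q^\top\lambda)_i=(h_{o_i^+}-h^0_{o_i^+})-(h_{o_i^-}-h^0_{o_i^-}).$$
By Lemma 1, $x_S^\top y>0$ and $Q^\top y=0$. The floor columns form a diagonal matrix with entries $1/(\sigma_jh_j^0)$. Let $w^\star$ equal $w_j^\star=\sigma_j^2\nu_jh_j^0$ on floor $j$, and zero on the inputs. Then $y=\sum_Sx_Sw_S^\star$.

**Lemma 2.** *Suppose that $\lambda(0)=0$ and that on $[0,t_1]$*
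$$\dot\lambda=y-\sum_Sx_Sw_S-e(t),\qquad w_S=\alpha^3\psi(x_S^\top\lambda),\qquad\|e(t)\|=O(\alpha).$$
*Then, for small enough $\varepsilon$ and $\alpha$:*

*(a) On $[0,\min(t_1,3)]$, the path $Q^\top\lambda$ stays within $C\varepsilon$ of $\bar\theta$ and has length at most $C$.*

*(b) On $[3,t_1]$, both $\|w-w^\star\|$ and $\|\dot\lambda\|$ are $O(\alpha^{1/2})$, and the input weights are $O(\alpha^3)$.*

It is essential that the length bound in (a) does not depend on $\varepsilon$. Uniform closeness alone does not control a path-dependent block.

## 4 Grouped Networks with Vanishing Initialization

Theorem 1 keeps the initialization of the block fixed. We now give all groups the same scale $\alpha$, and seek an effect that survives as $\alpha\to0$. For comparison, we first record a consequence of the known mirror flow description.

**Proposition 1.** *Suppose all groups are singletons, the initialization is (Z), and $y$ is in the range of $X$. Then $w(\infty)$ can be computed to $b$ bits in time polynomial in $b$ and the bit length of $X,y,\alpha$.*

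**Theorem 2.** *Fix (Z) or (B). From a formula one can compute, in polynomial time, rational $X$, $w^\star$ and $\alpha_0>0$ with the following properties. One group is a pair, all others are singletons, and the entries of $w^\star$ lie in $[0,4]$. For $y=Xw^\star$ and every $\alpha\in(0,\alpha_0]$, gradient flow converges to an interpolator, and:*

- *if the formula is true, then $\|w(\infty)-w^\star\|_\infty\le\alpha^{1/9}$;*
- *if it is false, then a designated coordinate $k$ with $w_k^\star=1$ satisfies $|w_k(t)|\le0.01$ for all $t\ge0$.*

In particular, it is PSPACE-hard to decide whether *any* stopping time gives a good estimate of $w^\star$.

**Corollary 1.** *For every fixed $\eta>0$, Theorem 2 also holds, with several pairs in place of one, for designs that satisfy Assumption 1 with $\delta_{in},\delta_{out}\le L^{-1+\eta}$. In contrast, if $\delta_{in}+(L-1)\delta_{out}<1$ and $y=Xw^\star$, then the flow from (Z) converges to $w^\star$ for every $\alpha>0$.*

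**Corollary 2.** *Let $R(X,y,\alpha,w)$ be rational-valued and computable in polynomial time. Let $q$ be a polynomial in the input length. Suppose that, for all convergent DGLNN flows with groups of size at most two, every minimizer of $R$ over vectors with entries in $2^{-q}\mathbb Z\cap[-2^q,2^q]$ is within $1/4$ of $w(\infty)$ in the sup norm. Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

The function $R$ may include the interpolation constraint as a penalty. It need not be convex or continuous.

## 5 Discussion

For any smooth block attached to a diagonal network, losing the mirror flow structure already makes the limit intractable. For grouped networks this happens with the smallest nontrivial group, and just above the coherence at which the design must be injective. A general theory of their implicit bias therefore needs assumptions on the data.

We have not proved a matching PSPACE upper bound, or polynomial-time computability for every path-independent block. It would also be interesting to know whether hardness persists under weight normalization, or when $w^\star$ is the unique sparsest interpolator.

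## Appendix A: Basic Properties of the Dynamics

**Lemma 3 (stability).** *Let $V$ be a smooth matrix field. Suppose $\dot\xi=V(\xi)\dot\gamma$ has a solution $\xi_\gamma$ from $\xi_0$ along a Lipschitz path $\gamma$ starting at $0$. Then there is a constant $C_\gamma$ with the following property.*

*Let $\theta$ be a Lipschitz path from $0$ of length at most $M$, where $M\ge1$. Suppose $\|\theta-\gamma\circ\chi\|\le\delta$ for a nondecreasing Lipschitz $\chi$ with $\chi(0)=0$. If $C_\gamma\delta M<1$, then the solution $\xi$ driven by $\theta$ exists, and $\|\xi-\xi_\gamma\circ\chi\|\le C_\gamma\delta M$.*

*Proof.* Write $\bar\gamma=\gamma\circ\chi$, $\bar\xi=\xi_\gamma\circ\chi$ and $\Delta=\theta-\bar\gamma$. Put $\zeta=\xi-V(\xi)\Delta$. Then
$$\dot\zeta=V(\xi)\dot{\bar\gamma}-DV(\xi)[V(\xi)\dot\theta]\,\Delta .$$
While $\|\xi-\bar\xi\|\le1$, there is a constant $C'$, depending only on $V$, $\xi_0$ and $\gamma$, such that
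$$\|\dot\zeta-\dot{\bar\xi}\|\le C'\|\zeta-\bar\xi\|\,\|\dot{\bar\gamma}\|+C'\delta\,(\|\dot{\bar\gamma}\|+\|\dot\theta\|).$$
Gronwall's inequality gives the bound, with an exponential factor that involves only the length of $\gamma$. The bound keeps $\|\xi-\bar\xi\|$ below $1$, so it holds throughout. ∎

**Lemma 4 (freezing).** *Let $J$ be a set of columns of the grouped part of the network, with $\|X_J^\top r'\|\ge\sigma\|r'\|$ for all $r'\in\mathbb R^n$. Suppose that at time $t_0$ every group meeting $J$ has $u_l\ge a$, and that $\|r(t_0)\|<\sigma a^3/8$. Then the flow converges to an interpolator. Its remaining length in parameter space is at most $4\|r(t_0)\|/(\sigma a^2)$.*

*Proof.* While these gates are at least $a/2$, the $v$-derivatives give $\|\nabla\mathcal L\|\ge\frac14\sigma a^2\|r\|$. In the original time,
$$-\frac{d}{dt}\|r\|=\frac{\|\nabla\mathcal L\|^2}{\|r\|}\ge\tfrac14\sigma a^2\|\nabla\mathcal L\|.$$
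Integration gives the length bound. This bound is less than $a/2$, so the gates never fall to $a/2$. The limit is a critical point, and the gradient inequality forces $r=0$ there. ∎

**Lemma 5 (settling).** *Suppose $\dot\theta=a(w^\circ-\alpha^3\psi(\theta))+O(\alpha)$ for $t\ge t_0$, with $\theta(t_0)\in[0,1)$. Assume $a$ and $w^\circ$ are positive, and that they and their inverses are $O(1)$. Then $1-\theta(t)\le\max\{1-\theta(t_0),O(\alpha)\}$. Moreover, $|\alpha^3\psi(\theta)-w^\circ|\le\alpha^{1/2}$ from time*
$$t_0+\frac{2(1-\theta(t_0))}{aw^\circ}+O(\alpha^{1/2})$$
*onward.*

*Proof.* Where $\alpha^3\psi(\theta)\le w^\circ/3$, we have $\dot\theta\ge aw^\circ/2$. Elsewhere, (3) gives $1-\theta=O(\alpha)$. Whenever $|\alpha^3\psi(\theta)-w^\circ|\ge\alpha^{1/2}$, the point $\theta$ moves toward the root of $\alpha^3\psi=w^\circ$ at speed at least $a\alpha^{1/2}/2$. So it crosses the remaining interval of length $O(\alpha)$ in time $O(\alpha^{1/2})$, and it cannot leave the target band. ∎

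## Appendix B: Construction of the Circuit

**Proof of Lemma 1.** We may assume that the formula is $\forall b_N\exists b_{N-1}\cdots\forall b_2\exists b_1\,\varphi(b)$. Its value is that of a depth-$N$ binary tree of NOR gates with leaves $\varphi(b)$.

Place the nodes on the integers. Let $K_N=\{8^N\}$. The children of $k\in K_i$ are $k-8^{i-1}$ and $k-2\cdot8^{i-1}$, and these children form $K_{i-1}$. Elements of $K_i$ are positive multiples of $8^i$. Let $F(k)$ be the value of node $k$. Membership in $K_i$ and the values of the leaves have Boolean circuits of polynomial size.

Gate $0$ is the clock. It has $\ell_0=-1$ and height $K=8^N+3$ at time $1$. Write $\tau=K-h_0$. Gates $1$ and $2$ have $\ell_1=h_0-1$ and $\ell_2=h_0-2$.

Apart from the clock and $N$ memory gates, all gates are *fast*. Step 5 chooses their speeds so that $\bar h_j=\ell_j(\bar h)^+$ for $t\ge1$. Steps 1–3 describe the run for $t\ge1$ and $\tau\le8^N+1$.

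*Step 1: pulses.* Let $\Lambda(\tau)=(1-4|\tau|)^+$, and choose the least $M$ with $2^M\ge8^N+2$. We claim that, for any Boolean circuit $B$ on $M$ bits, polynomially many fast gates compute $\sum_kB(k)\Lambda(\tau-k)$.

Put $d_M=\tau$ and $d_j=|d_{j+1}-2^j|$. Then $d_0\in[0,1]$ and $\operatorname{dist}(\tau,\mathbb Z)=\min(d_0,1-d_0)$.

Next, let $\operatorname{clip}(a)=a^+-(a-1)^+$ and $\tau_M=\tau$. Put
$$\beta_j=\operatorname{clip}\big(2(\tau_{j+1}-2^j)+\tfrac32\big),\qquad\tau_j=\tau_{j+1}-2^j\beta_j .$$
If $|\tau-k|\le1/4$, then the $\beta_j$ are the binary digits of $k$.

Implement $B$ using $(a+b-1)^+$ and $1-a$, so that its output always lies in $[0,1]$. Then $\big(\Lambda(\operatorname{dist}(\tau,\mathbb Z))+B(\beta)-1\big)^+$ is the required function.

*Step 2: memory.* We construct gates
$$p_i=\sum_{k\in K_i}F(k)\Lambda(\tau-k),\qquad i=0,\dots,N.$$
Step 1 gives $p_0$. Given $p_{i-1}$, add a fast dummy gate with form $-1$. It equals zero for $t\ge1$. Immediately after it, add a memory gate $m_i$ whose form is $p_{i-1}$ minus the dummy. Its speed is $\nu_0/(5\cdot8^{i-1})$, so it loses height $1$ per $5\cdot8^{i-1}$ units of $\tau$. Define
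$$p_i=\Big(\sum_{k\in K_i}\Lambda(\tau-k)-2m_i\Big)^+ .$$

Consider $|\tau-k|\le1/4$ with $k\in K_i$. If a child of $k$ has value $1$, then
$$m_i\ge1-\frac{2\cdot8^{i-1}+1/4}{5\cdot8^{i-1}}>\frac12,$$
so $p_i=0$. Otherwise, every earlier pulse of $p_{i-1}$ ended at least $9\cdot8^{i-1}-\frac12$ units ago. Then $m_i=0$ and $p_i=\Lambda(\tau-k)$. This is the NOR rule, so $p_N=F\Lambda(\tau-8^N)$.

*Step 3: output.* Let $\theta^\star$ be the common endpoint of the two paths. Parameterize both piecewise linearly, with rational breakpoints, on the window $|\tau-8^N|\le1/8$. Keep them constant outside it.

The functions $\gamma_1-\theta^\star$ and $\gamma_0-\gamma_1$ vanish for $h_0\le23/8$. They are therefore linear combinations of gates $(h_0-b)^+$ with $b>2$. Choose a rational $B_0\ge2\sup\|\gamma_0-\gamma_1\|$, and define, coordinatewise,
$$\Delta=(\gamma_0-\gamma_1-B_0p_N)^+-(\gamma_1-\gamma_0-B_0p_N)^+ .$$
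In the window, $p_N\ge1/2$ if $F=1$, and $p_N=0$ if $F=0$. Hence $\Delta=(1-F)(\gamma_0-\gamma_1)$ everywhere. The last $2d$ gates are
$$o^\pm=\big(\pm(\gamma_1-\theta^\star+\Delta)\big)^+,$$
and their difference is $\gamma_F-\theta^\star$.

*Step 4: shutdown.* Let $A\ge2$ bound the sum of the absolute coefficients, including the constant, of each form defined so far. Put $R=KA^m$. From every form with $j\ge3$, subtract $2R(1-h_1+h_2)$.

For $t\ge1$, this term lies in $[0,2R]$. It vanishes when $h_0\ge2$, and it equals $2R$ when $h_0\le1$. Since it only lowers the forms, induction gives $0\le\bar h_j\le KA^j\le R$ for $t\ge1$. The original forms are then at most $R$ in absolute value, and all slacks are at most $4R$.

When $h_0\le2$, the gates $(h_0-b)^+$ of Step 3 vanish. Since $p_N\ge0$, all gates of Step 3 vanish. The shutdown therefore does not disturb the output.

*Step 5: speeds and initial heights.* Let $A'=A+6R$, which bounds the coefficient sums of the modified forms. Put
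$$\nu_0=20R\cdot8^N,\qquad U_j=(2A')^j\nu_0 .$$
Give fast gate $j$ the speed $U_j$, except that all output gates get the speed $U_m$. The memory speeds lie in $[4R,\nu_0]$.

Define $h^1$ by $h_0^1=K$ and $h_j^1=\ell_j(h^1)^+$ for $j\ge1$. Set $h^0=h^1+\nu$.

Along the line $h^0-t\nu$, every slack decreases at rate at least $4R$. This is clear for floors and for the clock. For the input of a fast gate, the rate is at least $U_j-A'U_{j-1}$. For the input of a memory gate, the dummy contributes $U_{j-1}$, and the remaining gates subtract at most $A'U_{j-2}=U_{j-1}/2$.

All slacks are nonnegative at $h^1$. So the run equals $h^0-t\nu$ on $[0,1]$ and then continues from $h^1$. Since $S(h^0)\ge4R$, this proves (a).

By induction, $\bar h_j$ is $U_j$-Lipschitz for $t\ge1$, and its form is $A'U_{j-1}$-Lipschitz. Thus (5) gives $\bar h_j=\ell_j(\bar h)^+$ for every fast gate, as required. The output does not move on $[0,1]$, because the output gates have equal speeds. This proves (c).

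The clock reaches $0$ by time $1.05$. From then on, all forms are at most $-1$, and every gate falls to $0$ within time $1/4$. This proves (b). All numbers have polynomial bit length. ∎

## Appendix C: Analysis of the Singletons

**Proof of Lemma 2.** Write $a_{ij}$ for the coefficient of $h_j$ in $\ell_i$. In terms of heights, the equation reads
$$\dot h_j=-\nu_j+\frac1{\sigma_j^2}\sum_S\frac{\partial S}{\partial h_j}\,\frac{w_S}{S(h^0)}+O(\alpha).$$
The derivative $\partial S/\partial h_j$ equals $1$ for the two slacks of gate $j$. It equals $-a_{ij}$ for the input of a later gate $i$, and it is zero otherwise. All slacks stay positive, since $x_S^\top\lambda<1$.

*Part (a).* Work up to time $\min(t_1,3)$, or until some slack first differs by $1/2$ from its value on the run. On this interval $\|h\|\le C$. Lemma 1(a) also gives $x_S^\top\lambda\ge-1/2$, so (3) applies. Define the nondecreasing function
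$$I_j(t)=\sigma_j^{-2}\int_0^t\ \sum_{S\text{ of gate }j}\frac{w_S^+}{S(h^0)} ,$$
and write
$$h_j(t)=h_j^0-\nu_jt+I_j(t)+E_j(t).$$
The negative parts of the weights are $O(\alpha^3)$, and $\sigma_i\le\varepsilon\sigma_j$ for $i>j$. Hence the total variation of $E_j$ satisfies
$$\operatorname{TV}(E_j)\le C\varepsilon^2\max_iI_i+O(\alpha).$$
We also have $I_j\le C+\operatorname{TV}(E_j)$. For small $\varepsilon$ and $\alpha$, these two inequalities give
$$I_j\le C,\qquad\operatorname{TV}(E_j)\le\varepsilon,\qquad\operatorname{TV}(h_j)\le C.$$
The last bound is the required length estimate.

Put $g_j(t)=\ell_j(h(t))^+$ and
$$\tilde h_j(t)=\max\Big\{h_j^0-\nu_jt,\ \max_{t'\le t}\big[g_j(t')-\nu_j(t-t')\big]\Big\}.$$
Since $h_j>g_j$ and $I_j$ is nondecreasing, we have $h_j\ge\tilde h_j-\varepsilon$.

For the reverse bound, let $t'$ be the last time up to $t$ at which $h_j\le g_j+\sqrt\alpha$. Take $t'=0$ if there is none. After $t'$, both slacks of gate $j$ exceed $\sqrt\alpha$, so (3) gives $I_j(t)-I_j(t')=O(\alpha^{3/2})$. Hence $h_j\le\tilde h_j+2\varepsilon$.

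Comparing with (5), we obtain
$$\sup|h_j-\bar h_j|\le2\varepsilon+\sum_{i<j}|a_{ji}|\sup|h_i-\bar h_i| .$$
Induction gives $\sup\|h-\bar h\|\le C\varepsilon$. So no slack deviates by $1/2$, and (a) follows.

*Part (b).* By Lemma 1(b), $\|h(2)\|\le C\varepsilon$. While $\|h\|$ is of this order, every input slack lies in $[\frac12,\frac32S(h^0)]$. The input weights are then $O(\alpha^3)$, and the rows decouple. The floor variable $\theta_j=1-h_j/h_j^0$ satisfies
$$\dot\theta_j=(\sigma_jh_j^0)^{-2}\big(w_j^\star-\alpha^3\psi(\theta_j)\big)+O(\alpha).$$
By Lemma 5, $h_j$ never exceeds $\max\{h_j(2),O(\alpha)\}$, so the decoupling persists. The same lemma gives $|w_j-w_j^\star|\le\alpha^{1/2}$ after time $2+2h_j(2)/\nu_j+O(\alpha^{1/2})$, which is less than $3$. The bound on $\dot\lambda$ follows from $y=\sum_Sx_Sw^\star_S$. ∎

## Appendix D: Proof of Theorem 1

*Part (i).* Define $W(\theta)$ as the final value of $G$ along any admissible polygon ending at $\theta$. Appending a short segment shows that the domain of $W$ is open and that $W$ is smooth. It also shows that the Jacobian of $W$ is $\partial G\,\partial G^\top$, evaluated at the end state. This matrix is symmetric and positive semidefinite, so $W$ is locally the gradient of a convex function.

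For an admissible Lipschitz path, apply Lemma 3 to inscribed polygons. Fine enough polygons are admissible, and their end states converge to $\xi(t)$. Hence $G(\xi(t))=W(\theta(t))$.

*Part (ii).* Take two admissible polygons with a common endpoint and different outputs. By Lemma 3, we may perturb them into the form $(\omega/\sqrt2)\gamma_0$ and $(\omega/\sqrt2)\gamma_1$, where $\gamma_0,\gamma_1$ are rational and still have a common endpoint. Let $b_0\ne b_1$ be their outputs. These choices depend only on the block and on $\omega$.

Use the rows, labels and singletons of Section 3.2, and give the block the columns $\alpha Q$. In our time scale, the block is driven by $(\omega/\sqrt2)Q^\top\lambda$. It contributes $e=\alpha QG(\xi)$ to the equation of Lemma 2.

Stop if $\xi$ reaches distance $1$ from the curve produced by $(\omega/\sqrt2)\gamma_F$. Until then $\|e\|=O(\alpha)$, so Lemmas 2(a) and 3 keep $\xi$ within $C\varepsilon$ of the reference solution. Thus no stop occurs by time $3$, and $\|G(\xi(3))-b_F\|\le C\varepsilon$.

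By Lemma 2(b), $\|r(3)\|=O(\alpha^{1/2})$, and the floor weights are at least $w_j^\star/2$. Apply (1) and Lemma 4 to the floor columns. The flow converges to an interpolator, and the parameters move only $O(\alpha^{1/2})$ after time $3$. Since $\|w^\star\|\le C\varepsilon^2$,
$$\|w(\infty)-(b_F,0)\|\le C\varepsilon+O(\alpha^{1/2})\le\delta.\qquad∎$$

## Appendix E: Proofs for Section 4

### E.1 Proof of Theorem 2

Write $z$ for the state of the pair in (2), and put $P=(1-c,0)$. The idea is to leave $z$ either near $P$ or close to blowing up. The pair then races a singleton to fit one last sample.

**Two paths.** An axis-parallel path of $z$ on which $f>0$ is produced by the polygon $\theta=\int dz/f(z)$. Let $\gamma_0$ move $z$ straight from $P$ to $(20,0)$. It ends at some point $(a,0)$ with $a>0$.

Next, move $z$ once counterclockwise around the rectangle $[-1,1]\times[1,1+b]$. The vertical contributions to $\theta$ cancel, because $f$ is even in $z_1$. The horizontal displacement is
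$$\int_{-1}^1\Big(\frac1{f(s,1)}-\frac1{f(s,1+b)}\Big)ds .$$
This is positive, continuous in $b$, and tends to $0$ as $b\to0$. For a suitable $b$, a whole number of circuits therefore has displacement $(a,0)$.

Let $\gamma_1$ move $z$ from $P$ through $(1,0)$ to $(1,1)$, make these circuits, and return the same way. It also ends at $(a,0)$.

By Lemma 3, we can make both paths rational, with a common endpoint. We do so while keeping the end states within $1/100$ of $(20,0)$ and $P$, respectively.

**The instance.** Take the construction of Section 3.2 for these paths. Add two rows, indexed by $\mathrm b$ and $*$, with labels $y_{\mathrm b}=2$ and $y_*=\rho$. Add two singletons,
$$x_{\rm pin}=\tfrac12e_{\mathrm b},\qquad x_{\rm end}=\tfrac12(1-\tfrac\rho2)e_{\mathrm b}+\rho e_* .$$
The pair has columns $X_{\rm p}$, equal to $Q$ on the circuit rows, to $0$ in row $\mathrm b$, and to $(1,0)$ in row $*$.

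Extend $w^\star$ by $w^\star_{\rm pin}=3+\rho/2$, $w^\star_{\rm end}=1$ and $w^\star_{\rm p}=0$. Then $y=Xw^\star$. The designated coordinate is "end".

Every singleton has $x_k^\top y>0$, and $X_{\rm p}^\top y=\rho e_1$. So $z(0)=P$ under both initializations. With $\mu=\lambda_*$,
$$\dot\lambda_{\mathrm b}=2-\tfrac12w_{\rm pin}-\tfrac12(1-\tfrac\rho2)w_{\rm end},\qquad\dot\mu=r_*=\rho-\rho w_{\rm end}-w_{{\rm p},1}.$$
The pair is driven by $\theta_{\rm p}=Q^\top\lambda+\mu e_1$, where $Q^\top$ acts on the circuit rows.

The pin enforces $\lambda_{\mathrm b}<2$, so $1-\theta_{\rm end}>\rho(\frac12-\mu)$. By (3),
$$w_{\rm end}=O(\alpha^3)\quad\text{whenever }\lambda_{\mathrm b}\ge0\text{ and }0\le\mu\le0.4.\tag{6}$$

**Up to time 3.** As long as $z$ stays within distance $1$ of the curve produced by $\gamma_F$, we have $w_{\rm p}=O(\alpha^3)$, and Lemma 2 applies. By (6), $\dot\mu=\rho+O(\alpha^3)$. Lemma 5 applies to the pin with $a=1/4$ and $w^\circ=4$.

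Taking $\rho\le\varepsilon$, the path $\theta_{\rm p}$ is within $C\varepsilon$ of $\bar\theta$ and has length at most $C$. By Lemma 3, $z$ stays close to its reference curve until time $3$. Moreover, $z(3)$ is within $1/50$ of $P$ if $F=1$, and within $1/50$ of $(20,0)$ if $F=0$.

Let $r_\perp$ be the residual without its last entry. Then
$$\|r_\perp(3)\|=O(\alpha^{1/2}),\qquad r_*(3)=\rho+O(\alpha^3),\qquad0<\mu(3)\le4\rho .$$

**True formulas.** Put $T=\alpha^{-1/4}$. Consider times in $[3,T]$ before $\|z\|$ reaches $6$. On this interval $w_{\rm p}=O(\alpha^3)$, so Lemma 2(b) holds.

The loss is nonincreasing, so $\|r\|\le1.1\rho$. Row $*$ gives $w_{\rm end}\le2.2$, and row $\mathrm b$ then gives $w_{\rm pin}\ge1$. By (3), $\lambda_{\mathrm b}=2-O(\alpha)$. The constraint $\theta_{\rm end}<1$ now gives $\mu\le0.6$. Also $\mu\ge\mu(3)$, since (6) gives $\dot\mu>0$ for $0\le\mu\le0.4$.

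By Lemma 2(b), $Q^\top\lambda$ has length $O(\alpha^{1/2}T)=O(\alpha^{1/4})$ on this interval. Let $\Phi_s$ be the flow of the field $f(z)e_1$. For $0\le s\le0.6$, it maps the disc of radius $1/20$ about $P$ into $\{\|z\|\le5\}$.

Put $\zeta=\Phi_{\mu(3)-\mu}(z)$. The term in $\dot\mu$ cancels from $\dot\zeta$. So while $\zeta$ is in the disc, $\|\dot\zeta\|$ is at most a constant times $\|Q^\top\dot\lambda\|$. Thus $\zeta$ moves only $O(\alpha^{1/4})$, and $\|z\|\le5$ up to time $T$.

By (2), $w_l^\top\dot\theta_l=\frac{\alpha^3}{2\sqrt2\,\omega}\frac d{dt}\|z_l\|^2$. Also $y^\top\lambda=\sum_kw_k^\star\theta_k\le\|w^\star\|_1$. Therefore
$$T\|r(T)\|^2\le\int_0^T\|r\|^2=y^\top\lambda(T)-\sum_l\int_0^Tw_l^\top\dot\theta_l\le\|w^\star\|_1+L\alpha^3,$$
so $\|r(T)\|=O(\alpha^{1/8})$.

The columns on the support of $w^\star$ form a triangular $n\times n$ matrix whose inverse has norm $O(1)$. All other weights are $O(\alpha^3)$ at time $T$. Hence $w(T)=w^\star+O(\alpha^{1/8})$. By (1) and Lemma 4, the flow converges to an interpolator, and
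$$\|w(\infty)-w^\star\|=O(\alpha^{1/8})\le\alpha^{1/9}.$$

**False formulas.** Let $J_0$ consist of the floors and the pin. These columns vanish in row $*$ and are diagonal on the other rows. Put $w_k^\circ=w_k^\star$ for floors, and $w^\circ_{\rm pin}=4$. The diagonal entries and the numbers $w^\circ_k$ are at least $1/H$, and $\|X\|\le H$.

The following conditions hold at time $3$:
$$\text{(I)}\ \ r_*>\rho^{3/2},\qquad\text{(II)}\ \ \|r_\perp\|<\rho^2,\qquad\text{(III)}\ \ w_k>w_k^\circ/2\ \text{ for }k\in J_0 .$$
Let $t_1$ be the first time one of them fails. We derive estimates on $[3,t_1]$.

By (III) and (3), $h=O(\alpha)$ and $\lambda_{\mathrm b}=2-O(\alpha)$. In particular, the input weights are $O(\alpha^3)$.

By (I) and (II), $\dot\theta_{\rm p}$ is within $H\rho^2\le r_*/2$ of $r_*e_1$. Hence
$$\dot\theta_{{\rm p},1}\ge r_*/2\ge|\dot\theta_{{\rm p},2}| .$$
So $z_1$ increases, $|z_2|\le z_1$, and $\dot z_1\ge z_1^2\dot\mu/2$. Since $z_1(3)\ge19$ and $z$ is finite at all times, $\mu-\mu(3)\le2/19$. Together with (I), this shows that $t_1<\infty$.

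Now (6) gives $w_{\rm end}=O(\alpha^3)$. Row $*$ then gives
$$0<w_{{\rm p},1}\le\rho,\qquad\|w_{\rm p}\|\le2\rho,\qquad r_*\le2\rho .$$
The remaining rows give $|w_k-w_k^\circ|\le H\rho$ for $k\in J_0$. Thus (III) does not fail at $t_1$.

To check (II), use the original time, in which $\dot r=-X\mathcal DX^\top r$. The matrix $\mathcal D$ is block diagonal with
$$\mathcal D_l=u_l^4I+4u_l^2v_lv_l^\top,\qquad u_l^4I\preceq\mathcal D_l\preceq3u_l^4I .$$
Only the pair and "end" have nonzero entries in row $*$. By (1), both have $u_l^4\le H\rho^{4/3}$, while the groups in $J_0$ have $u_k^4\ge1/H$. Therefore
$$\frac12\frac d{dt}\|r_\perp\|^2\le-\frac{\|r_\perp\|^2}H+H\rho^{7/3}\|r_\perp\| .$$
For small $\rho$, this is negative when $\|r_\perp\|=\rho^2$. So (II) does not fail either.

Consequently $r_*(t_1)=\rho^{3/2}$. At that time, $w_{{\rm p},1}\ge\rho/2$ and $\|r\|\le2\rho^{3/2}$. Apply Lemma 4 to $J_0$ together with the first column of the pair, with $\sigma=1/H$ and $a=(\rho/2)^{1/3}$. Its hypothesis holds for small $\rho$.

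The flow thus converges to an interpolator, with remaining length at most $H\rho^{5/6}\le0.1$. By (1), the parameters of "end" are $O(\alpha)$ up to time $t_1$. Hence $|w_{\rm end}(t)|\le0.01$ for all $t\ge0$. ∎

### E.2 Proof of Proposition 1

Under (Z), $u_l\ge\alpha$ at all times. The residual lies in the range of $X$. So $\|\nabla\mathcal L\|\ge\alpha^2\sigma\|r\|$, where $\sigma$ is the least nonzero singular value of $X$. As in Lemma 4, the flow converges to an interpolator.

Let $\phi$ satisfy $\phi(0)=0$ and $\phi'=(\alpha^3\psi)^{-1}$, the inverse function. The vector $(\phi'(w_k))_k=X^\top\lambda$ lies in the row space of $X$, and this property passes to the limit. So $w(\infty)$ minimizes the strictly convex function $\sum_k\phi(w_k)$ subject to $Xw=y$.

Explicitly,
$$\phi(w)=\frac2\pi w\arctan z-\frac{\alpha^3z^2}{\sqrt2\,\pi},\qquad\text{where }\ \alpha^3(1+z^2)z=\sqrt2\,w .$$
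Since $\frac12|w|-\alpha^3\le\phi(w)\le|w|$, the minimizer has norm at most $2^{\rm poly}$. On a ball of such a radius, $\phi''\ge2^{-\rm poly}$. The ellipsoid method (Grötschel et al., 1988) minimizes a convex Lipschitz function, evaluable in polynomial time, to exponential accuracy in polynomial time. Strong convexity converts this into accuracy of the minimizer. ∎

### E.3 Proofs of the Corollaries

**Proof of Corollary 1.** Start from an instance of Theorem 2 with $L_0$ groups and $p$ columns. Make $k$ copies of every group, and set
$$\tilde X=\begin{pmatrix}\kappa\,X\otimes\mathbf 1_k^\top\\ I_p\otimes(I_k-\frac1k\mathbf 1_k\mathbf 1_k^\top)\end{pmatrix},\qquad\tilde w^\star=w^\star\otimes\mathbf 1_k,\qquad\tilde y=\tilde X\tilde w^\star .$$
Here $\kappa>0$ is rational, with $\kappa^2\|X\|^2\le1/k$. Every group block of $\tilde X^\top\tilde X-I$ has norm at most $2/k$.

Append zero rows until the number $\tilde n$ of rows is a square, and multiply the design and labels by $\sqrt{\tilde n}$. Assumption 1 then holds with $\delta_{in}=\delta_{out}=2/k$. Choosing $k=\lceil(2L_0)^{1/\eta}\rceil$ gives $2/k\le(kL_0)^{-1+\eta}$.

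When all copies agree, the lower part of the residual vanishes. Each copy of group $l$ then sees the same positive multiple of $X_l^\top(y-Xw)$. Both initializations respect this symmetry, so every copy follows the original flow up to a change of time.

For the second statement, $\delta_{in}+(L-1)\delta_{out}<1$ makes $X^\top X$ positive definite. The convergence argument in E.2 applies to groups of any size, and $w^\star$ is the only interpolator. ∎

**Proof of Corollary 2.** The values of $R$ have polynomial bit length. Binary search with an NP oracle therefore finds a minimizer over the grid. On the instance of Theorem 2 with $\alpha=\alpha_0$, the designated coordinate of this minimizer exceeds $1/2$ exactly when the formula is true. ∎
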